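# Approximate solutions of the Procrustes problem for Schatten isometries: a polynomial factor, and almost polynomial hardness for $q>1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Procrustes problem for the isometries of a Schatten norm with $p\neq2$ asks for unitary matrices $U,V$ which bring $N$ matrices $UA_lV$ of size $m\times n$ simultaneously close to their targets $B_l$. For rational real or complex data we give a deterministic polynomial time algorithm whose Frobenius residual is within a factor $\mathcal O((m+n)^8)$ of the minimum. The method also covers simultaneous unitary similarity. Conversely, approximation within an almost polynomial factor is NP-hard when the residual is measured in the Schatten $q$-norm, with $q>1$ rational or $q=\infty$. For the Frobenius norm this holds already with $N=2$.

**Contents**

1. Introduction
2. The $(S_p,S_q)$ Procrustes problem
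3. An optimization method for the cases with $p\neq2$
4. Lower bounds in the cases $p\ne2$ and $q\in(1,\infty]$
5. Conclusions

## 1 Introduction

In a Procrustes problem one moves given data towards a target by a transformation from a prescribed group. The oldest instance,

$$\text{minimize } \|AU-B\|_F\quad\text{s. t. } U^TU=I, \tag{1.1}$$

is solved by one polar decomposition [18].

Fankhänel and Benner [9] made two norms the parameters of the problem:

- The isometries of the first norm are the feasible transformations.
- The second norm measures the residual.

They took the norms $\ell_p$ and $\ell_q$. For $p\neq2$ they reduced the problem to scalar problems and one assignment problem.

We study the case in which each data point is a matrix and both norms are Schatten norms. For $p\neq2$ and $q=2$ the essential problem is

$$\text{minimize } \Big(\sum_{l=1}^N\|UA_lV-B_l\|_F^2\Big)^{1/2}\quad\text{s. t. } U^*U=I,\quad V^*V=I. \tag{1.2}$$

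For diagonal data this is the $(\ell_p,\ell_2)$ problem of [9]. In general there are no distinguished coordinates which could be matched.

The case $N=1$ is solved by singular value decompositions [15], [19]. Whether the minimum is zero is a module isomorphism problem, which is decidable in polynomial time [5]. Much less is known about a positive minimum.

Naor, Regev and Vidick [16] approximate the largest inner product of the two tuples within a constant factor. This gives no relative bound for a small residual. Allen-Zhu, Garg, Li, Oliveira and Wigderson [1] needed (1.2) for their algorithm on orbit closures. Their guarantee is of Hölder type: a minimum $\varepsilon$ leads to a residual of order $\varepsilon^\alpha$, where $\alpha$ tends to zero with the dimension. Bürgisser, Doğan, Makam, Walter and Wigderson [4] formulated the multiplicative approximation of distances between orbits as a general problem. For torus actions they proved almost polynomial hardness, and they obtained an exponential factor under a number-theoretic conjecture. For other Procrustes problems see the approximation algorithm in [2] and the hardness result in [20].

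We are not aware of an earlier polynomial time algorithm for (1.2) whose ratio is bounded in terms of the dimensions alone. We give one with a polynomial ratio, for all rational data. We also show that, unless P = NP, the ratio cannot be lowered to $n^{c/\log\log n}$ for a certain $c>0$.

Chapter 2 defines the problem and states the results. Chapter 3 constructs a potential function without local minima and derives the algorithm from it. Chapter 4 proves the lower bounds by a reduction from the closest vector problem.

We write $\|v\|_q$ for the $\ell_q$ norm of a vector. For a matrix, $\|X\|_q$ is the Schatten norm, that is, the $\ell_q$ norm of its singular values. Thus $\|X\|_2=\|X\|_F$, and $\|X\|_\infty$ is the spectral norm. The letter $i$ is reserved for the imaginary unit. Complex data are called rational if their real and imaginary parts are rational. Runtimes count bit operations.

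## 2 The $(S_p,S_q)$ Procrustes problem

**Definition 2.1.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. Let $\mathcal U_{m,n}$ consist of the maps $X\mapsto UXV$ on $\mathbb F^{m\times n}$ and, if $m=n$, also the maps $X\mapsto UX^TV$, where $U,V$ are unitary matrices over $\mathbb F$. For $A_l,B_l\in\mathbb F^{m\times n}$ and $q\in[1,\infty]$, the **residual** of $T\in\mathcal U_{m,n}$ is*

$$\Big(\sum_{l=1}^N\|T(A_l)-B_l\|_q^q\Big)^{1/q}, \tag{2.1}$$

*with a maximum over $l$ if $q=\infty$. Its minimum over $\mathcal U_{m,n}$ is denoted by $d_q(A,B)$. For $p\neq2$ we call this minimization the **$(S_p,S_q)$ Procrustes problem**.*

The name is justified by the following result of Arazy [3] and of Li and Tsing [13]. It is not used in the proofs.

**Proposition 2.2.** *Let $(\mathbb F,m,n)\neq(\mathbb R,4,4)$. Every unitarily invariant norm on $\mathbb F^{m\times n}$ which is not a multiple of the Frobenius norm has $\mathcal U_{m,n}$ as its group of linear isometries.*

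For the isometries of the Frobenius norm itself and $q=2$, one is back at (1.1).

**Remark 2.3.** *Let $A_l=\operatorname{diag}(a_{l1},\dots,a_{ln})$ and $B_l=\operatorname{diag}(b_{l1},\dots,b_{ln})$. Then (1.2) maximizes*

$$\Re\sum_{j,k}u_{kj}v_{jk}\sum_l a_{lj}\overline{b_{lk}}.$$

*The numbers $|u_{kj}v_{jk}|$ are dominated by the doubly stochastic matrix $(|u_{kj}|^2+|v_{jk}|^2)/2$. By Birkhoff's theorem a permutation combined with unimodular factors is optimal. This is the $(\ell_p,\ell_2)$ problem of [9].*

### 2.1 The results for $p\neq2$

Optimal unitary matrices are irrational in general. Our algorithm therefore returns a unitary matrix as the **polar factor** $Z(Z^*Z)^{-1/2}$ of an invertible rational matrix $Z$.

**Theorem 2.4.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. For rational data, a deterministic polynomial time algorithm computes one map $T\in\mathcal U_{m,n}$ whose residual is at most*

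$$2^{21}(m+n)^8\,\big(N\min\{m,n\}\big)^{|1/2-1/q|}\;d_q(A,B)$$

*for every $q\in[1,\infty]$.*

**Theorem 2.5.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, and let $q>1$ be rational or $q=\infty$. There is a constant $c>0$ such that approximating $d_q(A,B)$ within the factor $(nN)^{c/\log\log(nN)}$ is NP-hard, even for real symmetric $n\times n$ matrices.*

*For $q=2$, hardness within $n^{c/\log\log n}$ holds also for real square matrices and $N=2$.*

### 2.2 A more general similarity problem

Let $\mathcal M\subseteq\mathbb R^{n\times n}$ be an algebra which contains $I$ and is closed under transposition. Let $A_l,B_l\in\mathbb R^{n\times n}$ be arbitrary, and set

$$\delta=\min\Big\{\Big(\sum_{l=1}^N\|U^*A_lU-B_l\|_F^2\Big)^{1/2}\ \Big|\ U\in\mathcal M,\ U^*U=I\Big\}. \tag{2.2}$$

Let $\delta_{\mathbb C}\le\delta$ be the corresponding minimum over the unitary matrices in $\mathcal M+i\mathcal M$.

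**Theorem 2.6.** *Suppose that the $A_l,B_l$ and a given basis of $\mathcal M$ are rational. A deterministic polynomial time algorithm computes a rational number $\ell\in[0,\delta_{\mathbb C}]$ and an invertible rational $Z\in\mathcal M$ whose polar factor is feasible for (2.2) and has residual at most $2^{13}n^8\ell$.*

Block diagonal algebras give all objectives of the form

$$\sum_l\|U_{u(l)}^*A_lU_{v(l)}-B_l\|_F^2,$$

with any number of unknown orthogonal matrices of arbitrary sizes. Complex problems are included through the real representation

$$X\longmapsto\begin{bmatrix}\Re X&-\Im X\\ \Im X&\Re X\end{bmatrix}. \tag{2.3}$$

This map respects products and adjoints and multiplies Frobenius norms by $\sqrt2$.

## 3 An optimization method for the cases with $p\neq2$

Throughout sections 3.1 to 3.4 we consider problem (2.2).

### 3.1 A quadratic form and the polar decomposition

For $X\in\mathbb C^{n\times n}$ define

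$$\mathcal E(X)=\frac12\sum_{l=1}^N\Big(\|A_lX-XB_l\|_F^2+\|A_l^TX-XB_l^T\|_F^2\Big). \tag{3.1}$$

For unitary $X$ the two summands agree, and $\mathcal E(X)$ is the squared residual. Forms of this kind are used for simultaneous block diagonalization in [14]. A symmetrization followed by a polar decomposition is the method of [2].

Let $Z=\sum_{j=1}^n s_ju_jv_j^T$ be a real singular value decomposition, and put

$$S=\begin{bmatrix}0&Z\\ Z^T&0\end{bmatrix},\qquad H_l=\begin{bmatrix}A_l&0\\0&B_l\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.$$

The matrix $S$ has the orthonormal eigenvectors $e_{\pm j}=(u_j^T,\pm v_j^T)^T/\sqrt2$ with the eigenvalues $s_{\pm j}=\pm s_j$. For $j,k\in\{\pm1,\dots,\pm n\}$ let

$$\mu_{jk}=\frac12\sum_l\Big((e_j^TH_le_k)^2+(e_j^TH_l^Te_k)^2\Big).$$

We have $Je_j=e_{-j}$, and $J$ commutes with $H_l$. The nonzero blocks of $H_lS-SH_l$ are $A_lZ-ZB_l$ and $B_lZ^T-Z^TA_l$. Hence

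$$\mu_{jk}=\mu_{kj}=\mu_{-j,-k},\qquad \sum_{j,k}\mu_{jk}(s_j-s_k)^2=2\mathcal E(Z). \tag{3.2}$$

The next lemma is a case of a standard commutator inequality, see [12].

**Lemma 3.1.** *Let $Z\in\mathcal M$ have smallest singular value $\sigma>0$. Its polar factor $U$ belongs to $\mathcal M$, and $\mathcal E(U)\le\mathcal E(Z)/\sigma^2$.*

*Proof.* The matrix $(Z^TZ)^{-1/2}$ is a real polynomial in $Z^TZ$. Passing from $Z$ to $U$ replaces $s_j$ by its sign in (3.2), and $|\operatorname{sign}s_j-\operatorname{sign}s_k|\le|s_j-s_k|/\sigma$. □

Thus we must raise all singular values of $Z$ to one while $\mathcal E(Z)$ stays small.

### 3.2 Directions which raise the small singular values

Given $Z$, we need directions which are concentrated on its small singular values and on which $\mathcal E$ is small. The following lemma provides them with constants independent of $n$. This independence leads to the polynomial ratio.

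The proof uses the Möbius transformations of the matrix ball. Their mean value property is the one by which Harris [11] proved the Russo–Dye theorem. What we add is the estimate (3.4).

**Lemma 3.2.** *Let $\tau\ge\delta_{\mathbb C}$ and $Z\in\mathcal M$. There is a bounded random matrix $Y\in\mathcal M$ such that*

$$\mathbb E\,Y^TY=(I+Z^TZ)^{-1},\qquad \mathbb E\,YY^T=(I+ZZ^T)^{-1}, \tag{3.3}$$

$$\sqrt{\mathbb E\,\mathcal E(Y)}\le\sqrt{8\mathcal E(Z)}+2\tau\sqrt{1+\|Z\|_F^2}. \tag{3.4}$$

*Proof.* Choose a unitary $U\in\mathcal M+i\mathcal M$ with $\mathcal E(U)\le\tau^2$. Let $z$ be uniformly distributed on the unit circle, and put $W=zU$.

*Construction.* Set

$$K_1=(I+ZZ^T)^{1/2},\qquad K_2=(I+Z^TZ)^{1/2},\qquad X=ZK_2^{-1}.$$

These matrices lie in $\mathcal M$, and $\|X\|_\infty<1$. Let $K=\operatorname{diag}(K_1,K_2)=(I+S^2)^{1/2}$ and $G=K+S$. Then $G^{-1}=K-S$ and $GJG=J$. Define

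$$M=(Z^TW+K_2)^{-1}=(I+X^TW)^{-1}K_2^{-1},\qquad \Theta=(K_1W+Z)M.$$

Both lie in $\mathcal M+i\mathcal M$, and

$$GF=\begin{bmatrix}\Theta\\ I\end{bmatrix}\qquad\text{for}\qquad F=\begin{bmatrix}W\\ I\end{bmatrix}M. \tag{3.5}$$

It follows that $\Theta^*\Theta-I=F^*JF=0$, so $\Theta$ is unitary. As a function of $z$, the matrix $\Theta$ is holomorphic near the closed unit disk and has the value $X$ at $z=0$. Hence $\mathbb E\,\Theta=X$, and (3.5) gives

$$G\,\mathbb E(FF^*)\,G=\begin{bmatrix}I&X\\X^T&I\end{bmatrix}=GK^{-1}.$$

Consequently

$$\mathbb E\,FF^*=I-SK^{-1},\qquad\text{and in particular}\qquad \mathbb E\,MM^*=I. \tag{3.6}$$

*The residual of $\Theta$.* Let $(A,B)$ be one of the pairs $(A_l,B_l)$ or $(A_l^T,B_l^T)$, and let $H=\operatorname{diag}(A,B)$. We have

$$A\Theta-\Theta B=\begin{bmatrix}I&-\Theta\end{bmatrix}HGF,\qquad HF=\begin{bmatrix}W\\I\end{bmatrix}BM+\begin{bmatrix}AW-WB\\0\end{bmatrix}M.$$

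By (3.5), the matrix $\begin{bmatrix}I&-\Theta\end{bmatrix}G$ annihilates the first summand of $HF$. Therefore

$$A\Theta-\Theta B=\begin{bmatrix}I&-\Theta\end{bmatrix}(HG-GH)F+z(K_1-\Theta Z^T)(AU-UB)M. \tag{3.7}$$

For each of the two terms on the right, take the expected squared Frobenius norm and sum over the $2N$ pairs with weight $1/2$. Call the results $\Sigma_1$ and $\Sigma_2$.

Since $\|K_1-\Theta Z^T\|_\infty\le2\sqrt{1+\|Z\|_F^2}$, formula (3.6) yields

$$\Sigma_2\le4(1+\|Z\|_F^2)\tau^2 .$$

For $\Sigma_1$ write $s_j=\sinh\theta_j$. The eigenvalues of $G$ and $SK^{-1}$ at $e_j$ are $\exp\theta_j$ and $\tanh\theta_j$. The spectral norm of $\begin{bmatrix}I&-\Theta\end{bmatrix}$ is $\sqrt2$. Thus (3.6) gives

$$\Sigma_1\le2\sum_{j,k}\mu_{jk}\cdot4\sinh^2\frac{\theta_j-\theta_k}2\cdot\exp(\theta_j+\theta_k)\,(1-\tanh\theta_k).$$

By the symmetries in (3.2), the product of the last two factors may be replaced by

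$$\cosh(\theta_j+\theta_k)-\sinh(\theta_j+\theta_k)\,\frac{\tanh\theta_j+\tanh\theta_k}2 .$$

The subtracted term is nonnegative, because both of its factors have the sign of $\theta_j+\theta_k$. The expression is therefore at most $2\cosh^2\frac{\theta_j+\theta_k}2$. Since

$$s_j-s_k=2\sinh\frac{\theta_j-\theta_k}2\cosh\frac{\theta_j+\theta_k}2,$$

we obtain

$$\Sigma_1\le4\sum_{j,k}\mu_{jk}(s_j-s_k)^2=8\mathcal E(Z).$$

By Minkowski's inequality, (3.4) holds with $\Theta$ in place of $Y$.

*A real direction.* Put $T=\Theta-X$ and $Y=\sqrt2\,\Re T\in\mathcal M$. The Fourier series of $T$ contains only positive powers of $z$. For two entries $y,y'$ of $Y$ and the corresponding entries $t,t'$ of $T$, this implies $\mathbb E\,yy'=\Re\,\mathbb E\,\bar t\,t'$. Hence

$$\mathbb E\,Y^TY=I-X^TX=K_2^{-2},\qquad \mathbb E\,YY^T=I-XX^T=K_1^{-2}.$$

The form $\mathcal E$ has real coefficients, so also

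$$\mathbb E\,\mathcal E(Y)=\mathbb E\,\mathcal E(T)=\mathbb E\,\mathcal E(\Theta)-\mathcal E(X)\le\mathbb E\,\mathcal E(\Theta).\qquad\square$$

The algorithm will not have to know $U$. It uses only the existence of $Y$.

### 3.3 A potential without local minima

Fix $\tau>0$. On $\mathcal M$ we introduce a Euclidean norm and three functions:

$$|X|^2=\frac{\mathcal E(X)}{16\tau^2}+\|X\|_F^2,\qquad Q(Z)=|Z|^2+4n,$$

$$r(Z)=\operatorname{tr}(I+Z^TZ)^{-1},\qquad \Psi(Z)=\log Q(Z)+15\log r(Z). \tag{3.8}$$

The function $r$ is a smooth count of the small singular values. If $r(Z)\le1/2$, then all singular values are at least one. For a smooth function $f$ we write

$$f(Z+hY)=f(Z)+hf_1(Z;Y)+h^2f_2(Z;Y)+\mathcal O(h^3).$$

**Lemma 3.3.** *If a real random matrix $Y$ satisfies (3.3), then*

$$3r_1(Z;Z)+\mathbb E\,r_2(Z;Y)\le-r(Z).$$

*Proof.* Let $R=(I+Z^TZ)^{-1}$ and $P=Z^TY+Y^TZ$. Expansion of the inverse gives

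$$r_1(Z;Y)=-\operatorname{tr}(R^2P),\qquad r_2(Z;Y)=\operatorname{tr}(R^2PRP)-\operatorname{tr}(R^2Y^TY).$$

For $1\le j,k\le n$ put $\rho_j=(1+s_j^2)^{-1}$ and $y_{jk}=u_j^TYv_k$. Then

$$r_1(Z;Z)=-2\sum_j\rho_j(1-\rho_j),\qquad \mathbb E\operatorname{tr}(R^2Y^TY)=\sum_j\rho_j^3.$$

Because all $\rho_j\le1$, we have

$$\operatorname{tr}(R^2PRP)=\sum_{j,k}\rho_j^2\rho_k(s_jy_{jk}+s_ky_{kj})^2\le2\sum_j(\rho_j^2+\rho_j)s_j^2\sum_ky_{jk}^2 .$$

By (3.3), $\mathbb E\sum_ky_{jk}^2=\rho_j$. The expectation of the right-hand side is thus $2\sum_j\rho_j(1-\rho_j^2)$. Adding the three contributions gives

$$3r_1(Z;Z)+\mathbb E\,r_2(Z;Y)\le-\sum_j\rho_j\big(1+3(1-\rho_j)^2\big)\le-r(Z).\qquad\square$$

**Theorem 3.4.** *Let $\tau>0$ and $\tau\ge\delta_{\mathbb C}$. At every $Z\in\mathcal M$ at least one of the following statements holds:*

*(i) $\Psi_1(Z;Z)\le-1/12$.*

*(ii) There is $Y\in\mathcal M$ with $\Psi_2(Z;Y)<-|Y|^2/(40\,Q(Z))$.*

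*In particular, $\Psi$ has no local minimum.*

*Proof.* Take $Y$ from Lemma 3.2. By (3.4) and the Cauchy–Schwarz inequality,

$$\frac{\mathbb E\,\mathcal E(Y)}{16\tau^2}\le\Big(8+\frac14\Big)\Big(\frac{\mathcal E(Z)}{16\tau^2}+1+\|Z\|_F^2\Big)\le\frac{33}4Q(Z).$$

Moreover $\mathbb E\|Y\|_F^2=r(Z)\le n\le Q(Z)/4$. Hence $\mathbb E|Y|^2\le\frac{17}2Q(Z)$.

We have $Q_1(Z;Z)\le2Q(Z)$ and $Q_2(Z;Y)=|Y|^2$. Every positive function $f$ satisfies $(\log f)_2\le f_2/f$. Lemma 3.3 therefore gives

$$3\Psi_1(Z;Z)+\mathbb E\,\Psi_2(Z;Y)\le6+\frac{17}2-15=-\frac12 .$$

If (i) fails, then $\mathbb E\,\Psi_2(Z;Y)<-1/4$. Since $\mathbb E|Y|^2/(40Q(Z))\le17/80<1/4$, some value of $Y$ satisfies (ii). □

### 3.4 The algorithm

We descend from $Z=0$. As long as $r>1/2$, the inequality $\Psi(Z)\le\Psi(0)$ prevents $Q$ from becoming large. Put

$$\Lambda=4n(2n)^{15},\qquad\Gamma=4000n^3,\qquad\varepsilon=\frac1{160\Lambda},\qquad h=\frac\varepsilon\Gamma .$$

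**Algorithm 3.5.**

*Input:* rational $A_l,B_l$, a rational basis of $\mathcal M$, a rational number $\tau>0$.

*Output:* a matrix $Z\in\mathcal M$, or the message "$\tau<\delta_{\mathbb C}$".

1.) Compute a rational basis of $\mathcal M$ which is orthogonal for $|\cdot|$ and has norms in $[1/2,1]$. Set $Z:=0$.

2.) If $r(Z)\le1/2$, output $Z$ and stop.

3.) If $\Psi_1(Z;Z)\le-1/12$, set $Y:=Z$. Otherwise search for $Y\in\mathcal M$ with

$$\Psi_2(Z;Y)+\frac{|Y|^2}{40\Lambda}<0,$$

and choose its sign so that $\Psi_1(Z;Y)\le0$. If there is no such $Y$, output the message and stop.

4.) Multiply $Y$ by a positive rational number so that $1/2\le|Y|\le1$.

5.) Replace $Z$ by $Z+hY$, and round its coordinates in the basis of step 1 to multiples of $h^3/(4n^2)$. Go to step 2.

**Lemma 3.6.** *Algorithm 3.5 runs in polynomial time. If it outputs the message, then the message is true. If it outputs $Z$, then all singular values of $Z$ are at least one and*

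$$\sqrt{\mathcal E(Z)}\le2^{12}n^8\tau .$$

*Proof.* We first bound the derivatives along a direction $Y$ with $|Y|\le1$. We have

$$r(Z)=\tfrac12\Re\operatorname{tr}(I+iS)^{-1},\qquad \|(I+iS)^{-1}\|_\infty\le1,$$

and $S$ depends linearly on $Z$. Hence the $k$-th derivative of $r$ has modulus at most $k!\,n$. The first derivative of $Q$ has modulus at most $2\sqrt Q\le Q$, the second is at most $2$, and the third vanishes. By the chain rule, the first three derivatives of $\Psi$ are bounded by $\Gamma$ wherever $r\ge1/4$.

Suppose that step 3 is reached with $\Psi(Z)\le\Psi(0)$. Since $r(Z)>1/2$, this implies $Q(Z)\le\Lambda$. By Theorem 3.4 the message can only be issued if $\tau<\delta_{\mathbb C}$. If it is not issued, then after step 4 we have

$$\Psi_1(Z;Y)\le-\varepsilon,\qquad\text{or}\qquad\Psi_1(Z;Y)\le0\ \text{ and }\ \Psi_2(Z;Y)\le-\varepsilon .$$

Step 5 moves $Z$ along a path of length at most $2h$, so $r\ge1/4$ on this path. In both cases Taylor's formula gives

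$$\Psi(Z+hY)\le\Psi(Z)-h^2\varepsilon/2.$$

The rounding moves the point by at most $h^3/4$ and changes $\Psi$ by at most $h^2\varepsilon/4$. Each sweep therefore lowers $\Psi$ by at least $h^2\varepsilon/4$. In particular, $\Psi(Z)\le\Psi(0)$ holds throughout.

While $r>1/2$, we have $\Psi(Z)\ge\Psi(0)-15\log(2n)$. Thus the number of sweeps is polynomial in $n$.

All iterates satisfy $|Z|\le2\sqrt\Lambda$ and lie on a fixed rational grid, so they have polynomial length. The forms $\Psi_1$ and $\Psi_2$ have rational coefficients. Symmetric Gaussian elimination finds a vector on which a rational quadratic form is negative, or shows that there is none, in polynomial time [10].

Finally, the output satisfies $r(Z)\le1/2$ and

$$\sqrt{\mathcal E(Z)}\le4\tau|Z|\le8\tau\sqrt\Lambda\le2^{12}n^8\tau.\qquad\square$$

*Proof of Theorem 2.6.* Consider the eigenvalues of $\mathcal E$ on $\mathcal M$ with respect to the Frobenius inner product. The characteristic polynomial gives a rational lower bound $\lambda>0$ of polynomial length for those which are nonzero. Choose a rational $\tau_0>0$ of polynomial length with $2^{12}n^8\tau_0<\sqrt\lambda$.

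Run Algorithm 3.5 with $\tau=\tau_0,2\tau_0,4\tau_0,\dots$ until it outputs a matrix $Z$. This happens at the latest when $\tau^2\ge\mathcal E(I)$, hence after polynomially many runs.

Suppose that the first run succeeds. Let $Z_0$ be the Frobenius projection of $Z$ onto the kernel of $\mathcal E$ in $\mathcal M$. It is rational, and

$$\|Z-Z_0\|_F^2\le\mathcal E(Z)/\lambda<1.$$

So $Z_0$ is invertible. By Lemma 3.1 its polar factor has residual zero. We return $Z_0$ and $\ell=0$.

Otherwise the run with $\tau/2$ has failed, so $\ell:=\tau/2<\delta_{\mathbb C}$. We return $Z$ and $\ell$. Lemmas 3.1 and 3.6 give the stated bound. □

### 3.5 The solution of the two-sided problem

*Proof of Theorem 2.4.* We have

$$\begin{bmatrix}U&0\\0&V^*\end{bmatrix}\begin{bmatrix}0&A_l\\0&0\end{bmatrix}\begin{bmatrix}U^*&0\\0&V\end{bmatrix}=\begin{bmatrix}0&UA_lV\\0&0\end{bmatrix}.$$

Thus (1.2) is problem (2.2) for an algebra of block diagonal matrices. After (2.3), its size is at most $2(m+n)$. If $m=n$, we also treat the data $A_l^T$ and keep the result with the smaller number $\ell$. Theorem 2.6 now proves the case $q=2$.

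The residual (2.1) is the $\ell_q$ norm of $N\min\{m,n\}$ singular values. Comparison of this norm with the $\ell_2$ norm gives the other cases. □

**Example 3.7.** *By Theorem 2.6 and continuity, $\delta\le2^{13}n^8\delta_{\mathbb C}$ for $\mathcal M=\mathbb R^{n\times n}$ and all real data. So real tuples which are nearly unitarily similar are nearly orthogonally similar.*

*A power of $n$ is necessary here. Let $A_1=B_1=w\operatorname{diag}(1,\dots,n)$, let $A_2$ be the cyclic shift, and let $B_2$ be $A_2$ with one nonzero entry negated. A diagonal unitary matrix spreads this sign evenly over the $n$ entries, so $\delta_{\mathbb C}\le\pi/\sqrt n$. For $w\to\infty$ the real minimizers approach diagonal sign matrices, so $\delta\to2$.*

## 4 Lower bounds in the cases $p\neq2$ and $q\in(1,\infty]$

Fix $q$ as in Theorem 2.5. An instance of the closest vector problem with gap $\gamma\ge1$ consists of an integer matrix $G$ with independent columns, a vector $t\in\mathbb Z^d$ and a positive integer $D_0$. One has to distinguish two cases:

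- **Yes:** $\|Gz-t\|_q\le D_0$ for some integer vector $z$.
- **No:** $\|Gz-t\|_q>\gamma D_0$ for all integer vectors $z$.

This is NP-hard for $\gamma=d^{c/\log\log d}$ with some $c=c(q)>0$, on instances of length polynomial in $d$. The result is due to Dinur, Kindler, Raz and Safra [7] for finite $q$, and to Dinur [6] for $q=\infty$.

The hardness proof in [4] starts from the same problem and writes the lattice into the weights of a torus action. Our group action is fixed, so the lattice has to be written into the data. We represent each integer unknown as a flow along long chains of basis vectors, and we force prescribed chains to carry equal flows. Equal flow constraints are a classical source of hardness [17].

### 4.1 Transformation into a system with coefficients zero and one

**Lemma 4.1.** *From an instance as above one can compute in polynomial time a system*

$$\sum_{k=1}^\kappa m_{jk}x_k=b_j,\qquad m_{jk},b_j\in\{0,1\}, \tag{4.1}$$

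*a set $\mathcal I$ of indices of variables, and polynomially bounded rational numbers $D,P\ge1$ with the following properties:*

*(i) In the yes case there is an integer solution with $\|x_{\mathcal I}\|_q\le D$ and $\|x\|_\infty\le P$.*

*(ii) In the no case every integer solution has $\|x_{\mathcal I}\|_q>\gamma D/4$.*

*(iii) Every variable $x_k$ occurs in an equation $j(k)$ of the form $x_k+x_{k'}=0$.*

*Proof.* Let $\beta=d(1+\lceil\log_2D_0\rceil)$. Let $a\ge0$ be the smallest integer with $D_1:=D_0/2^a\le2\beta$. Then $D_1\ge\max\{1,da\}$. Consider the equations

$$2^ay+\sum_{s=0}^{a-1}2^sy^{(s)}=\sum_{s=0}^b2^sGz^{(s)}-t$$

for integer vectors $y,y^{(s)},z^{(s)}$. Here $b$ is a polynomial bound, given by Cramer's rule, for the binary length of a vector $z$ in the yes case. Let $\mathcal I$ index the entries of $y$ and of the $y^{(s)}$, and put $D=2D_1$.

In the yes case, signed binary expansion gives a solution with $\|y\|_q\le D_1$ and all other entries in $\{0,\pm1\}$. Then $\|x_{\mathcal I}\|_q\le D$. For any solution, the left-hand side has norm at most $2^{a+1}\|x_{\mathcal I}\|_q$. This gives (ii).

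Next consider one scalar equation $\sum_kc_kx_k=c_0$. Write $c_k=\sum_{s<b'}2^sc_{ks}$ with $c_{ks}\in\{0,\pm1\}$, including $k=0$. Replace the equation by

$$\sum_kc_{ks}x_k+u_s-2u_{s+1}=c_{0s}\qquad(0\le s<b'),\qquad u_0=u_{b'}=0.$$

These equations have an integer solution $u$ exactly when the old equation holds. In that case $|u_s|\le\|x\|_1+1$.

Finally, add three variables for each variable $x$, together with the equations

$$x+x'=0,\qquad x'+x''=0,\qquad x''+x'''=0.$$

Negate the equations with right-hand side $-1$. The new copies of $\pm x$ allow us to write all equations with coefficients in $\{0,1\}$. □

### 4.2 An integer invariant

Fix a unitary matrix $V$. For a unitary matrix $C$ let $\nu(C)=\|V^*CV-C\|_\infty$. This quantity is subadditive under products. If $\nu(C)<2$, define

$$\omega(C)=\frac1{2\pi i}\operatorname{tr}\log(V^*CVC^*)$$

with the principal logarithm. This is the winding number invariant studied by Exel and Loring [8]. We recall its properties.

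**Lemma 4.2.**

*(i) $\omega(C)$ is an integer. It is constant along paths on which $\nu<2$.*

*(ii) $|\omega(C)|\le\frac14\|V^*CV-C\|_1$.*

*(iii) If $\nu(C)+\nu(C')<2$, then $\omega(CC')=\omega(C)+\omega(C')$.*

*Proof.* Item (i) holds because $\det(V^*CVC^*)=1$. Item (ii) follows from $|\theta|\le\frac\pi2|\exp(i\theta)-1|$ for $|\theta|\le\pi$.

For (iii) put $R=V^*CVC^*$ and $R'=C(V^*C'VC'^*)C^*$. The function

$$s\longmapsto\operatorname{tr}\log(R^sR')-s\operatorname{tr}\log R-\operatorname{tr}\log R'$$

is continuous on $[0,1]$, takes values in $2\pi i\mathbb Z$ and vanishes at zero. Its vanishing at $s=1$ is the assertion. □

We will also use Duhamel's estimate $\|\exp(iH)-\exp(iH')\|\le\|H-H'\|$. It holds for Hermitian matrices in every Schatten norm.

### 4.3 The construction of the matrices

Let $L\ge P$ be an integer, to be fixed below, and put $\eta=L^{1/q-1}$. We use two continuous, piecewise linear functions with slopes in $\{0,\pm1/L\}$:

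- $\varphi(t)$ is zero for $t\le2L$ and one for $t\ge3L$.
- $\chi(t)$ is zero outside $(L,4L)$ and one on $[2L,3L]$.

Call $e=(j,k)$ an **arc** if $m_{jk}=1$ in (4.1). We take one basis vector $(e,t)$ for each arc $e$ and each $t=1,\dots,5L$. We take one further basis vector $o_j$ for each equation. Define the following real symmetric matrices, in which all entries not mentioned are zero:

- $H_j$ is diagonal with the entry $\varphi(t)$ at $(e,t)$, for all arcs $e$ of equation $j$.
- $H_j'=H_j+b_jo_jo_j^T$.
- For arcs $e,e'$ of the same variable, possibly equal, $T_{ee'}$ has the entry $\chi(t)$ at the positions $((e,t),(e',t))$ and $((e',t),(e,t))$.

The pairs $(H_j,H_j')$ and $(T_{ee'},T_{ee'})$ are called **basic**. Their number $N_0$ does not depend on $L$. Put

$$w=\frac1{10\kappa PN_0},\qquad\epsilon=\frac1{10\kappa}.$$

The list of pairs $(A_l,B_l)$ has two parts:

- all basic pairs, multiplied by $w$;
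- for each $k\in\mathcal I$, the two pairs $(H_{j(k)},H'_{j(k)})$ and $(T_{ee},T_{ee})$ with $e=(j(k),k)$.

Let $\varrho(V)$ be the residual (2.1) of the map $X\mapsto V^*XV$.

**Lemma 4.3.** *In the yes case there is a permutation matrix $V$ with $\varrho(V)\le16\eta D$.*

*Proof.* Take $x$ from Lemma 4.1 (i). On an arc $e=(j,k)$ put $\sigma(e,t)=(e,t+x_k)$ whenever $1\le t+x_k\le5L$.

Consider the basis vectors of equation $j$, including $o_j$. Among those without an image, $H_j$ has the value one exactly $\sum_km_{jk}\max\{x_k,0\}$ times. Among those without a preimage, $H_j'$ has the value one exactly $b_j+\sum_km_{jk}\max\{-x_k,0\}$ times. All other values in these two sets are zero. The two counts agree by (4.1).

Hence $\sigma$ extends to a permutation of these basis vectors such that, in each new assignment, the value of $H_j$ at the source equals the value of $H_j'$ at the image. Let $V$ be the permutation matrix with $(V^TXV)_{\sigma a,\sigma b}=X_{ab}$.

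The matrix $V^TH_jV-H_j'$ is diagonal. On the arc $(j,k)$ it has at most $5L$ nonzero entries, each of modulus at most $|x_k|/L$. It vanishes elsewhere. Thus

$$\|V^TH_jV-H_j'\|_q\le5\eta\sum_km_{jk}|x_k|.$$

All arcs of the variable $x_k$ are shifted by the same amount $x_k\in[-L,L]$. Hence $V^TT_{ee'}V$ is $T_{ee'}$ with $\chi(t-x_k)$ in place of $\chi(t)$. The difference has norm at most $10\eta|x_k|$, and at most $5\eta|x_k|$ if $e=e'$.

So the first part of the list contributes at most $wN_0\cdot10\kappa P\eta=\eta$. The second part contributes at most $10\eta D+5\eta D$. □

**Lemma 4.4.** *If a complex unitary matrix $V$ satisfies $\varrho(V)\le w\epsilon$, then (4.1) has an integer solution with $\|x_{\mathcal I}\|_q\le5\varrho(V)/\eta$.*

*Proof.* By assumption, every basic pair $(A,B)$ satisfies $\|V^*AV-B\|_\infty\le\epsilon$. For an arc $e=(j,k)$ define

$$C_e=I+T_{ee}\big(\exp(2\pi iH_j)-I\big).$$

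This diagonal unitary matrix has the entry $\exp(2\pi i\varphi(t))$ at $(e,t)$ and ones elsewhere. Since $\exp(2\pi iH_j)=\exp(2\pi iH_j')$, Duhamel's estimate gives

$$\|V^*C_eV-C_e\|\le2\|V^*T_{ee}V-T_{ee}\|+2\pi\|V^*H_jV-H_j'\| \tag{4.2}$$

in every Schatten norm. In particular, $\nu(C_e)\le9\epsilon$.

*Arcs of one variable have the same invariant.* Let $e\neq e'$ be two such arcs. The path

$$\exp(isT_{ee'})\,C_e\,\exp(-isT_{ee'}),\qquad0\le s\le\pi/2,$$

leads from $C_e$ to $C_{e'}$. Indeed, $\chi(t)=1$ wherever $\varphi(t)\notin\{0,1\}$, and at these $t$ the final conjugation interchanges $(e,t)$ and $(e',t)$. Along the path, $\nu\le(9+\pi)\epsilon<2$. By Lemma 4.2 (i), the integer

$$x_k:=-\omega(C_{(j,k)})$$

does not depend on the choice of the arc $(j,k)$.

*The equations hold.* The product of the $C_e$ over the arcs of equation $j$ is $\exp(2\pi iH_j)$. Because $9\kappa\epsilon<2$, Lemma 4.2 (iii) gives

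$$\omega(\exp(2\pi iH_j))=-\sum_km_{jk}x_k .$$

On the other hand, consider the function

$$s\longmapsto\frac1{2\pi i}\operatorname{tr}\log\Big(V^*\exp(2\pi isH_j)\,V\exp(-2\pi isH_j')\Big)+sb_j$$

on $[0,1]$. The argument of the logarithm has spectral distance at most $2\pi\epsilon<2$ from $I$, and its determinant is $\exp(-2\pi isb_j)$. So the function is continuous and integer valued. It vanishes at $s=0$ and hence at $s=1$. This proves $\sum_km_{jk}x_k=b_j$.

*The solution is short.* The matrix $V^*C_eV-C_e$ has rank at most $2L$. Lemma 4.2 (ii) and Hölder's inequality give

$$|x_k|\le\frac1{2\eta}\|V^*C_eV-C_e\|_q.$$

Apply (4.2) with $e=(j(k),k)$ and take the $\ell_q$ norm over $k\in\mathcal I$. The result is $\|x_{\mathcal I}\|_q\le(1+\pi)\varrho(V)/\eta$. □

*Proof of the first part of Theorem 2.5.* Write $1-1/q=a/b$ with positive integers $a,b$. Put

$$L=L_0^b,\qquad L_0=\big\lceil\max\{P,\gamma D/(w\epsilon)\}\big\rceil.$$

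Then $\eta=L_0^{-a}$ is rational and $\eta\gamma D\le w\epsilon$. This is the only place where $q>1$ is needed. The construction is polynomial in $\gamma$ and in the length of the instance.

In the yes case, Lemma 4.3 gives $\min\varrho\le16\eta D$. In the no case, Lemmas 4.1 and 4.4 give $\min\varrho\ge\eta\gamma D/20$. Both statements hold over $\mathbb R$ and over $\mathbb C$.

Add the pair $(w_1I,w_1I)$ with a positive integer $w_1\ge\sum_l\|A_l\|_\infty$. All matrices are symmetric, so transposition has no effect. If $X\mapsto UXV$ has residual $R$, then $\|U-V^*\|_q\le R/w_1$, and hence $\varrho(V)\le2R$. Therefore

$$\tfrac12\min_V\varrho(V)\le d_q(A,B)\le\min_V\varrho(V). \tag{4.3}$$

The two cases are separated by a factor of at least $\gamma/640$. For the hard instances of [6] and [7], the number $nN$ is polynomial in $d$. The assertion follows after decreasing $c$. □

### 4.4 The special case $q=2$

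**Lemma 4.5.** *Let $q=2$. From rational real $n\times n$ pairs $(A_l,B_l)$, $l=1,\dots,N$, one can compute in polynomial time a single real pair $(\hat A,\hat B)$ of size $2(N+1)n$ such that, over either field,*

$$\tfrac13\min_V\varrho(V)\le\min_{W^*W=I}\|W^*\hat AW-\hat B\|_F\le\sqrt2\,\min_V\varrho(V).$$

*Moreover, $\hat A^T$ is orthogonally similar to $\hat A$.*

*Proof.* Let $M_A$ be the block matrix with indices $0,\dots,N$ which has $w_2I$ throughout block row $0$ and block column $0$, has $A_l$ at $(l,l)$, and vanishes elsewhere. Define $M_B$ in the same way. Put

$$\hat A=w_3\Delta+\begin{bmatrix}0&M_A\\-M_A^T&0\end{bmatrix},\qquad \Delta=\operatorname{diag}(1,\dots,2N+2)\otimes I_n,$$

and define $\hat B$ accordingly. Here $w_2\ge8\sum_l\|A_l\|_\infty$ and $w_3\ge4\|M_A\|_\infty$ are positive integers.

Conjugation by $\operatorname{diag}(I,-I)$ transposes $\hat A$. The upper bound follows with $W=I\otimes V$.

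Now let $W$ have residual $R$. The Hermitian and skew-Hermitian parts of $W^*\hat AW-\hat B$ both have norm at most $R$. The Hermitian part shows that $W$ is within $R/w_3$ of its block diagonal part. A nearest unitary matrix $\tilde W$ to this part can be chosen block diagonal, and then $\|W-\tilde W\|_F\le2R/w_3$. The skew-Hermitian part of the residual of $\tilde W$ is therefore at most $2R$.

Let $V$ be the first block of $\tilde W$. Every other block is linked to it through at most two of the blocks $w_2I$, so it is within $4R/w_2$ of $V$. Replacing all blocks by $V$ gives

$$\varrho(V)\le2R+\frac{8R}{w_2}\sum_l\|A_l\|_\infty\le3R.\qquad\square$$

Apply this lemma to the pairs of section 4.3, and then add a multiple of the identity as a second pair. Transposition does not change the minimum, by the last assertion of the lemma. The argument for (4.3) now proves the second part of Theorem 2.5.

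Together with Theorem 2.6, Lemma 4.5 also gives a statement about single matrices.

**Corollary 4.6.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. For rational $A,B\in\mathbb F^{n\times n}$, the Frobenius distance from $B$ to the unitary similarity orbit of $A$ can be approximated within $\mathcal O(n^8)$ in deterministic polynomial time. For some $c>0$, approximation within $n^{c/\log\log n}$ is NP-hard.*

## 5 Conclusions

For diagonal data and $q=2$, the Procrustes problem for Schatten isometries is the assignment problem of [9]. For one pair of matrices it is solved by singular value decompositions. From two general pairs on, its Frobenius residual cannot be approximated in polynomial time within any constant or polylogarithmic factor, unless P = NP. Nevertheless a polynomial factor is attainable for all rational data. No assumption on spectral gaps, irreducibility or the size of the residual is needed.

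The two bounds do not meet. We have not optimized the exponent 8, and the lower bound is only almost polynomial. The reduction loses just a constant in the gap. Hence NP-hardness of the closest vector problem within a fixed power of its input length carries over to a fixed power of $nN$. Our lower bound does not cover $q=1$.

The step length of Algorithm 3.5 was chosen for the proof and leads to a polynomial runtime of high degree. We have not tested the method numerically.
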